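\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\Gaphat}{\widehat{\mathcal{E}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathsf{Reg}_T}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\el}{\varepsilon_{\mathrm{learn}}}
\newcommand{\et}{\varepsilon_{\mathrm{test}}}
\newcommand{\ec}{\varepsilon_{\mathrm{ctx}}}

\title{\bf The price of model selection in contextual bandits\\ with convex function classes}
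\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model selection in contextual bandits has positive results for linear classes and is impossible for arbitrary finite classes. Which nonlinear classes admit it has been an open question. We give an answer for convex classes in terms of metric entropy alone. Consider a convex class with entropy $d\eta^{-p}$ at scale $\eta$, where $p\le 2$, and a learner that must keep its regret below $R\ge\sqrt T$ when the contexts are irrelevant. Up to logarithmic factors and an additive $R$, the best regret it can guarantee on every such class is
\[
T(d/T)^{1/(2+p)}+T(d^2/R^{4-p})^{1/(4+p)},
\]
capped at $T$. Our algorithm works for any iid contexts. It needs no side data when $d$ is bounded or $R=\sqrt T$, and otherwise unlabeled contexts suffice. With such contexts there are two sharp thresholds. Adapting to $d$ is free for $p\le1$. For $1<p<2$, the best guarantee of the form $d^\alpha T^{1-\alpha}$ has $\alpha=(2-p)/(4-p)$. At the Donsker boundary $p=2$, no $\alpha>0$ is attainable. The positive results cover boosted trees and two-layer networks of unknown weight norm.
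\end{abstract}

\section{Introduction}

A contextual bandit (CB) learner sees a context, picks one of $K$ arms, and observes the reward of that arm only. If the mean reward lies in a known class with metric entropy $d\eta^{-p}$, the minimax regret over $T$ rounds is about $T(d/T)^{1/(2+p)}$ \cite{FR,SX}. We call this the \emph{oracle rate}. The model selection problem is to compete with it when there are many candidate classes. A learner that trusts a small class explores little, and so it may never collect the evidence that a larger class is needed.

Following Foster, Krishnamurthy and Luo \cite{FKL20}, Muthukumar and Krishnamurthy \cite{MK} separate two goals. For classes $\F_m$ with entropy $d_m\eta^{-p}$ and a constant number of arms, they read as follows.
\begin{center}
\emph{\textbf{Objective 1.} Attain the oracle rate $T(d_m/T)^{1/(2+p)}$ whenever $\F_m$ contains the mean reward.}

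\smallskip
\emph{\textbf{Objective 2.} For some $\alpha>0$, attain $d_m^{\alpha}T^{1-\alpha}$ whenever $\F_m$ contains the mean reward.}
\end{center}
Objective 2 ensures sublinear regret for the classes that can be learned on their own. It is met in \cite{MK}, with $\alpha=1/6$, for the choice between a multi-armed bandit (MAB) and a linear CB. Marinov and Zimmert \cite{MZ} show that it fails for finite classes, so an entropy bound alone is not enough. The paper \cite{MK} closes by asking for which nonlinear classes either objective can be met, and suggests that the answer depends on fast misspecification tests. We show that convexity supplies such a test throughout the Donsker regime $p<2$, and we determine what it is worth.

\subsection{Our contributions}

\begin{itemize}
\item We give one algorithm for any finite family of convex classes (Theorem~\ref{thm:upper}). It requires neither nestedness, realizability, nor any diversity of the contexts.
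\item We prove a lower bound against all algorithms (Theorem~\ref{thm:lower}). Together, the two theorems give the trade-off displayed in the abstract.
\item For every $p<2$, Objective 1 holds without side data for complexities up to a fixed power of $T$ (Corollary~\ref{cor:free}). Given unlabeled contexts, we find the optimal $\alpha$ over the whole range $d_m\le T$ (Corollary~\ref{cor:tri} and Table~\ref{tab}).
\end{itemize}
The main tool is an estimator of the square-loss gap. From $n$ rewards and enough contexts, it detects gaps of size $\sqrt d\,n^{p/4-1}$ in any convex class. For $p<2$ this is polynomially smaller than the regression error $(d/n)^{2/(2+p)}$.

\subsection{Related work}

\paragraph{Corralling approaches.}
A master algorithm can allocate rounds among base learners \cite{ALNS,Pac}. If it keeps regret $R$ on the simple class, its bound on the complex class is of order $T(d/R)^{1/(1+p)}$. This matches our rate at $p=2$ and is polynomially worse for $p<2$. Lower bounds are known for finite classes \cite{MZ} and for linear bandits with many arms \cite{ZN}.

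\paragraph{Statistical approaches.}
For linear classes, \cite{FKL19,CMB,MK} test for misspecification. The papers \cite{FKL19,MK} use quadratic estimators with error $\sqrt d/n$, as in \cite{KV}. For general classes, the guarantees in \cite{GSR} assume that the classes are separated, and the costless guarantees in \cite{KPA} assume that larger classes bring diminishing returns. Like \cite{KPA}, we combine a test with inverse gap weighting \cite{AL,FR}. Our induction over phases follows \cite{SX}.

\paragraph{Nonparametric testing and convex geometry.}
Pairing a quadratic statistic with a thresholded one is classical for Besov balls and $\ell_q$ bodies \cite{LS,Bar,CL}. The exponent $p/4-1$ already appears there for $\ell_1$-type Besov balls. Jia and Polyanskiy \cite{JP} lower bound testing complexity by estimation complexity for orthosymmetric convex sets. These works use a known basis, which a general class does not have. We replace it with Lemma~\ref{lem:geom}, a covering-number version of an idea of Milman and Pisier \cite{MP,Pis}.

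\section{Setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. Covering numbers in these norms are $\Nc(\cdot,r)$ and $\Nc(\cdot,\eta,\mu)$. With $M$ classes and horizon $T\ge3$, we put $\ell=\log(3MT)$. The notation $\Ot$ hides a fixed power of $\ell$. The letter $c$ denotes positive absolute constants that may change between occurrences. We assume the usual measurability conditions.

\subsection{The model selection problem}

Contexts $x_t\in\X$ are iid from an unknown distribution $\D$. The learner picks $a_t\in[K]$ and observes $y_t\in[0,1]$, drawn from a fixed conditional law with mean $f^*(x_t,a_t)$. Its regret is
\[
\Reg(f^*)=\E\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).
\]

\begin{definition}
Let $d\ge1$ and $p\in[0,2]$. A \emph{$(d,p)$-class} is a nonempty convex set $\F$ of functions $\X\times[K]\to[0,1]$ such that, for every finitely supported distribution $\mu$ and every $\eta\in(0,1]$,
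\[
\log\Nc(\F,\eta,\mu)\le d\,\eta^{-p}\log(3/\eta).
\]
\end{definition}

Here are some examples, each restricted to $[0,1]$-valued functions.
\begin{itemize}
\item The MAB class is a $(K,0)$-class, and a $d$-dimensional linear class is a $(d,0)$-class.
\item For constant $K$, functions of a real context with total variation at most $B\ge1$ have $p=1$ and $d=\mathcal O(B)$.
\item Combinations with total weight at most $B\ge 1$ of functions from a fixed bounded VC-subgraph class have some $p<2$ and $d=\mathcal O(B^p)$ \cite[Section 2.6]{VW}. In fixed input dimension, this includes boosted trees of bounded depth and two-layer sigmoid networks of any width.
\end{itemize}

The learner is given $\F_1,\dots,\F_M$, where $\F_m$ is a $(d_m,p_m)$-class. It does not know the approximation errors
\[
\zeta_m=\inf_{f\in\F_m}\Big(\E_{x\sim\D}\max_a\,(f(x,a)-f^*(x,a))^2\Big)^{1/2}.
\]
It has two parameters. The first, $R\in[1,T]$, is the regret it accepts even on the simplest class. The second, $U\in[T,T^2]$, measures the supply of contexts. The case $U=T$ is the standard protocol, with \emph{no side data}. If $U>T$, the learner may also draw $\Ot(U)$ unlabeled contexts from $\D$.

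With $\beta=\max\{3p,4-p\}$, define
\begin{equation}\label{eq:rates}
\el=\Big(\frac dT\Big)^{\frac1{2+p}},\qquad
\et=\Big(\frac{d^2}{R^{4-p}}\Big)^{\frac1{4+p}},\qquad
\ec=\Big(\frac{d^2}{U^{2-p}R^{p}}\Big)^{\frac1\beta}.
\end{equation}
These are the per-round costs of learning a class, of testing for it, and of seeing only finitely many contexts. Let $\varepsilon_m$ be the largest of the three at $(d,p)=(d_m,p_m)$.

\subsection{The meta-algorithm}

For a function $f$, put $\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a)$. The inverse gap weighted policy of width $w>0$ fixes one greedy arm. It gives every other arm the probability
\[
\pi_{f,w}(a\mid x)=\frac{w}{K(w+\Delta_f(x,a))},
\]
and gives the greedy arm the remaining mass. We identify a policy $\pi$ with the law of $(x,a)$ when $x\sim\D$ and $a\sim\pi(\cdot\mid x)$.

An \emph{$(n,u)$-sample} from $\pi$ consists of $u$ iid points $z_i=(x_i,a_i)\sim\pi$ with independent marks $b_i\sim\mathrm{Bernoulli}(n/u)$. The reward $y_i$ is seen only if $b_i=1$. To collect such a sample, the learner draws the marks first. For a marked point it plays one round of $\pi$. For an unmarked point it takes a fresh context and only simulates the action.

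A \emph{level} is a number $\epsilon\in[R/T,1]$ of the form $2^{-j}$ with $j$ an integer. Put $\M(\epsilon)=\{m:\varepsilon_m\le\epsilon\}$. We may assume $\M(1)\ne\emptyset$, since otherwise our bound is trivial. Algorithm~\ref{alg:meta} fits the classes at its current level and then audits the fit at each higher level. It uses $\Lambda=c_1\ell$ and $L_1=\ell^{c_2}$, where $c_1$ and then $c_2$ are sufficiently large absolute constants.

\begin{algorithm}[ht]
\caption{Fit and audit}\label{alg:meta}
Start with any $f\in\F_1$, with $\lambda=2^{\lfloor\log_2T\rfloor}$, and with the lowest level $\epsilon$ such that $\M(\epsilon)\neq\emptyset$. Repeat the following phase, stopping as soon as $T$ rounds have been played. Write $\pi_\rho=\pi_{f,\sqrt K\rho}$.
\begin{enumerate}
\item \textbf{Fit.} Play $\pi_{\lambda\epsilon}$ for $2\lceil T/\lambda\rceil$ rounds. Take a smallest $2\lambda\epsilon$-net of $\bigcup_{m\in\M(\epsilon)}\F_m$, contained in this union, in the empirical $L_2$ norm of the first half of the data. Let $\hat f$ be the net point with the least squared error on the second half.
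\item \textbf{Audit.} For each level $\epsilon'>\epsilon$ with $\rho:=\lambda\epsilon'\le1$, collect $\lceil c_1\ell\rceil$ independent $(n,u)$-samples from $\pi_\rho$, where $n=\Lambda R/\rho$ and $u=\lceil\Lambda U/\lambda\rceil$. If $U>T$, unmarked contexts come from the side data. If $U=T$, they come from further rounds in which $\pi_{\lambda\epsilon}$ is played.

For each $m\in\M(\epsilon')$, run Algorithm~\ref{alg:gap} with $(\F_m,\hat f,\rho)$ on every sample. Raise an alarm if the median of the outputs exceeds $L_1\rho^2$.
\item \textbf{Update.} If there was an alarm, double $\epsilon$. Otherwise set $f\gets\hat f$ and halve $\lambda$.
\end{enumerate}
\end{algorithm}

\section{Main results}

\subsection{Model selection for convex classes}

An audit must decide whether the square-loss gap $\|f^*-\hat f\|^2$ is large, using far fewer rewards than are needed to learn the audited class. A quadratic statistic can do this inside a subspace, at a cost equal to the square root of the dimension. A scan over a net can do it for any class, at a cost equal to the entropy. For a convex class with $p<2$, projecting out a subspace of moderate dimension removes most of the entropy. Algorithm~\ref{alg:gap} therefore applies the quadratic statistic to that subspace and the scan to what remains.

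The noise variances are unknown, so the quadratic statistic omits its diagonal. This discards signal on points of high leverage, and the algorithm recurses on those points.

\begin{algorithm}[ht]
\caption{EstimateGap}\label{alg:gap}
\textbf{Input:} a class $\F$, a function $\hat f$, a scale $\rho\in(0,1]$, and an $(n,u)$-sample.

Identify functions with their vectors of values in $\R^u$. Let $I_S$ be the projection onto the coordinates in $S$. Put
\[
\tau=n\rho^2,\quad r=\rho\sqrt u,\quad J=\lceil\log_2\rho^{-2}\rceil,\quad S_0=[u],\quad \tilde y_i=\tfrac un\, b_i\,(y_i-\hat f(z_i)).
\]
For $k=0,\dots,J-1$, with $v_k=2^{-k}u$ and $N_k=\lfloor\min\{\tau^2,v_k/8\}\rfloor$:
\begin{enumerate}
\item Choose an orthogonal projection $P_k$ of rank at most $2N_k$, with range in $\R^{S_k}$, to minimize $\Nc(W_k(\F-\hat f),r)$, where $W_k=I_{S_k}-P_k$. Let $\Hc_k$ be a smallest such cover, taken inside the range of $W_k$.
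\item For $h\in\Hc_k$, let $\bar h$ be $h/|h|$ with every entry of magnitude above $1/r$ set to zero (and $\bar 0=0$). Put $Z_k=\max\{0,\max_{h\in\Hc_k}\ip{\bar h,\tilde y}\}$.
\item Put $S_{k+1}=\{i:(P_k)_{ii}>1/2\}$.
\end{enumerate}
\textbf{Output:} $\displaystyle\Gaphat=\frac1u\sum_{k<J}\Big(\sum_{i\ne j}(P_k)_{ij}\tilde y_i\tilde y_j+Z_k^2\Big)$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every context distribution and every $f^*:\X\times[K]\to[0,1]$, Algorithm~\ref{alg:meta} satisfies
\[
\Reg(f^*)\le\Ot\Big(\sqrt K\,\min_{m\in[M]}\{R+T\varepsilon_m+T\zeta_m\}\Big).
\]
The term $\ec$ can be dropped from $\varepsilon_m$ if $U\ge R^2$, if $d_m=\mathcal O(1)$, or if $p_m=0$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. As an illustration, take constant $K$ and $R=\sqrt T$, with no side data. The regret is then $\Ot(\sqrt T)$ on the MAB class and
\[
\Ot\big(d^{2/(4+p)}\,T^{(4+3p)/(8+2p)}\big)
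\]
on each $(d,p)$-class in the family. For bounded linear classes this is $\Ot(\sqrt{dT})$. A larger $R$ makes adaptation free among nonlinear classes.

\begin{corollary}\label{cor:free}
Suppose that all classes have the same exponent $p<2$, and that $d_m\le T^{\min\{2/3,\,(4-2p)/(4-p)\}}$ for all $m$. With $R=T^{(1+p)/(2+p)}$ and no side data,
\[
\Reg(f^*)\le\Ot\Big(\sqrt K\,T\min_m\big\{(d_m/T)^{1/(2+p)}+\zeta_m\big\}\Big).
\]
\end{corollary}

\subsection{A matching lower bound and two thresholds}

The term $T\el$ is needed even when the class is known. For $d\le T$, take $\lfloor T\el^2\rfloor$ equally likely contexts. Let arm 1 have mean $1/2$, and let arm 2 have any mean within $\el/4$ of $1/2$ at each context. This is a $(d,p)$-class, and the standard two-point bound at each context gives regret $\Omega(T\el)$, as in \cite{FR}. The next theorem shows that $T\et$ is also needed.

\begin{theorem}\label{thm:lower}
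Let $T$ exceed an absolute constant, and let $R\in[1,T]$, $d\ge1$ and $p\in[0,2]$. There are a context distribution, a two-armed $(d,p)$-class $\F$, and a context-independent $f_0\in\F$ with the following property. Under Bernoulli rewards, every algorithm with $\Reg(f_0)\le R$ satisfies
\[
\sup_{f\in\F}\Reg(f)\ge\frac{c\,T}{\log T}\min\{1,\et\}-R,
\]
even if it knows the context distribution.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

Fix $p$ and a constant $K\geq 2$. Call $\alpha>0$ \emph{attainable} if every family of $(d_m,p)$-classes with $d_m\le T$ admits an algorithm whose regret is $\Ot(d_m^\alpha T^{1-\alpha})$ whenever $f^*\in\F_m$.

\begin{corollary}\label{cor:tri}
Given unlabeled contexts, $\alpha$ is attainable if and only if
\[
\alpha\le\min\Big\{\frac1{2+p},\ \frac{2-p}{4-p}\Big\}.
\]
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
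Classes & Objective 1 & Objective 2 & Best $\alpha$\\
\hline\hline
Finite, not convex \cite{MZ} & No & No & None\\ \hline
Convex, $0\le p\le1$ & Yes & Yes & $1/(2+p)$\\ \hline
Convex, $1<p<2$ & No & Yes & $(2-p)/(4-p)$\\ \hline
Convex, $p=2$ & No & No & None\\ \hline
\end{tabular}
\caption{What can be guaranteed for every family of a given type, over the whole range $d_m\le T$. The positive entries allow unlabeled contexts.}\label{tab}
\end{table}

Finite classes satisfy our entropy bound with $p=0$. The first row of Table~\ref{tab} therefore shows that convexity cannot be dropped.

\section{Discussion and future work}

We have determined the worst-case price of model selection over convex classes of given entropy. Particular classes can be easier than this worst case.

Three questions remain. First, we do not know whether $\ec$ is necessary. This term is the only reason that Corollary~\ref{cor:tri} uses unlabeled contexts. Second, our algorithm searches over nets and is not computationally efficient. Third, our lower bound uses two arms, so the optimal dependence on $K$ is not settled here.

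\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We state the guarantee of Algorithm~\ref{alg:gap} and two standard lemmas, and deduce the theorem from them. We then prove the guarantee.

\begin{lemma}\label{lem:gap}
Let $\F$ be a $(d,p)$-class and let $\hat f:\X\times[K]\to[0,1]$ be fixed. Suppose that $\rho\in(0,1]$ and $1\le n\le u$ satisfy
\begin{equation}\label{eq:cond}
n^{2-p/2}\rho^4\ge64\,d\log(6u),\qquad u^{1-p/2}n^{p/2}\rho^{2\max\{1,p\}}\ge64\,d\log(6u).
\end{equation}
Run Algorithm~\ref{alg:gap} on an $(n,u)$-sample from $\pi$. Put $\Gap=\|f^*-\hat f\|_\pi^2$ and $L=\log^c(6u)$. With probability at least $0.9$:
\begin{enumerate}
\item[(i)] $\Gaphat\le L(\Gap+\rho^2)$;
\item[(ii)] if $\inf_{f\in\F}\|f-f^*\|_\pi\le\rho$, then $\Gap\le8\Gaphat+L\rho^2$.
\end{enumerate}
\end{lemma}

Write $\reg_f(\pi)=\E_\pi\Delta_f$ and $\reg=\reg_{f^*}$. Call $f$ \emph{$b$-faithful} if
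\[
|\reg_f(\pi)-\reg(\pi)|\le\tfrac12\reg(\pi)+b\qquad\text{for every policy }\pi.
\]
The next two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:igw}
\begin{enumerate}
\item[(a)] If $w\le w'$, then $\pi_{f,w'}\le(w'/w)\pi_{f,w}$ pointwise.
\item[(b)] If $f$ is $2b$-faithful, then $\reg(\pi_{f,w})\le2w+4b$.
\item[(c)] Let $L'\ge1$ and $b=300L'w$. If $f$ is $2b$-faithful and $\|\hat f-f^*\|^2_{\pi_{f,w}}\le L'w^2/K$, then $\hat f$ is $b$-faithful.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fit}
Consider a phase in which some $m\in\M(\epsilon)$ has $\zeta_m\le\epsilon$. Given the past, with probability at least $1-T^{-3}$, the fit satisfies $\|\hat f-f^*\|_{\pi_{\lambda\epsilon}}^2\le L_0(\lambda\epsilon)^2$, where $L_0=c\ell$.
\end{lemma}

\subsection{The regret bound}

Let $\epsilon^*$ be the lowest level at which some $m^*$ has $\max\{\varepsilon_{m^*},\zeta_{m^*}\}\le\epsilon^*$. If there is no such level, the bound exceeds $T$. Otherwise $\epsilon^*\le2\min_m\max\{R/T,\varepsilon_m,\zeta_m\}$, so it suffices to prove the bound $\Ot(\sqrt KT\epsilon^*)$. For every policy $\pi$ we have $\inf_{f\in\F_{m^*}}\|f-f^*\|_\pi\le\epsilon^*$.

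Each phase doubles $\epsilon$ or halves $\lambda$, and a phase with $\lambda=1$ exhausts the horizon. There are therefore $\mathcal O(\ell)$ phases. The regret of each round is nonnegative, so in the analysis we may let the last phase run to completion.

\paragraph{The audits are accurate.}
Consider an audit at level $\epsilon'$ of a class in $\M(\epsilon')$ with parameters $(d,p)$. We have $1\le n\le u$ because $\epsilon'\ge R/T$ and $\rho\le1$. Since $\rho=\lambda\epsilon'$, $\lambda\ge1$ and $\beta\ge3$, the definitions in \eqref{eq:rates} give
\begin{align*}
n^{2-p/2}\rho^4&\ge\Lambda R^{2-p/2}\rho^{2+p/2}\ge\Lambda d,\\
u^{1-p/2}n^{p/2}\rho^{2\max\{1,p\}}&\ge\Lambda(U/\lambda)^{1-p/2}R^{p/2}(\lambda\epsilon')^{\beta/2}\ge\Lambda d.
\end{align*}
Also $u\le2\Lambda T^2$, so $\Lambda\ge64\log(6u)$ when $c_1$ is large. Thus \eqref{eq:cond} holds.

Let $L=\Ot(1)$ bound the factor in Lemma~\ref{lem:gap} for all audits. By Hoeffding's inequality, each median satisfies (i) and (ii) except with conditional probability $(MT)^{-3}$. Failures of these events or of Lemma~\ref{lem:fit} contribute $\Ot(1)$ to the regret. We choose $c_2$ so that $L_1\ge L(L_0+1)$, and put $L_2=8L_1+L$.

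\paragraph{The invariant.}
Let $b_\lambda=300L_2\sqrt K\lambda\epsilon^*$. We claim that, until a failure occurs, every phase starts with $\epsilon\le\epsilon^*$ and with a $2b_\lambda$-faithful $f$. This holds initially, because $\lambda\epsilon^*\ge1/2$ and every $[0,1]$-valued function is $1$-faithful. For the inductive step there are two cases.

Suppose that $\epsilon=\epsilon^*$. For every audited $\rho$, Lemmas~\ref{lem:fit} and \ref{lem:igw}(a) give
\[
\|\hat f-f^*\|^2_{\pi_\rho}\le\frac{\rho}{\lambda\epsilon}L_0(\lambda\epsilon)^2\le L_0\rho^2.
\]
By (i), there is no alarm. Lemma~\ref{lem:fit} also gives
\begin{equation}\label{eq:acc}
\|\hat f-f^*\|^2_{\pi_{\lambda\epsilon^*}}\le L_2(\lambda\epsilon^*)^2.
\end{equation}

Suppose instead that $\epsilon<\epsilon^*$. An alarm preserves the invariant. If there is no alarm, then \eqref{eq:acc} again holds. It is trivial when $\lambda\epsilon^*>1$, and otherwise it follows from (ii) for the audit of $\F_{m^*}$ at level $\epsilon^*$.

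So \eqref{eq:acc} holds whenever $\hat f$ is accepted. By Lemma~\ref{lem:igw}(c), $\hat f$ is then $b_\lambda$-faithful. Since $b_\lambda=2b_{\lambda/2}$, the claim follows.

\paragraph{The cost of a phase.}
We apply Lemma~\ref{lem:igw}(b) to a phase that starts with the invariant. The policy $\pi_{\lambda\epsilon}$ is played for $\Ot(T/\lambda)$ rounds, including any rounds used to collect contexts. Each costs at most $2\sqrt K\lambda\epsilon+4b_\lambda=\Ot(\sqrt K\lambda\epsilon^*)$ in expectation.

Each of the $\mathcal O(\ell)$ audit policies $\pi_\rho$ is played for $\Ot(R/\rho)$ rounds in expectation, and $R/\rho\le T/\lambda$. It therefore costs
\[
\Ot\Big(\frac R\rho(\sqrt K\rho+b_\lambda)\Big)=\Ot(\sqrt KR+\sqrt KT\epsilon^*).
\]
Since $R\le T\epsilon^*$, summing over the phases proves the regret bound.

\paragraph{Dropping $\ec$.}
We may assume that $\varepsilon:=\max\{\el,\et\}\le1$. If $U\ge R^2$, then $U^{2-p}R^p\ge R^{4-p}$. Since $\beta\le4+p$, this gives $\ec\le\et$. If $p=0$, then $\ec=\sqrt{d/U}\le\el$.

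In general, $T\ge\varepsilon^{-2-p}$ and $R\ge\varepsilon^{-(4+p)/(4-p)}$. Hence $U^{2-p}R^p\ge\varepsilon^{-\nu}$, where $\nu=4-p^2+p(4+p)/(4-p)$. We have $\nu\ge\beta$, because
\[
\nu-3p=\frac{(4+p)(2-p)^2}{4-p}\ge0,\qquad \nu-(4-p)\ge p(2-p)\ge0.
\]
Thus $\ec\le d^{2/\beta}\varepsilon$, which covers bounded $d$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Convexity enters only through the following lemma, which we prove in Section~\ref{app:geom}. It says that an entropy bound of the form $a^2/r^2$ at fine scales extends to all scales once a subspace is removed.

\begin{lemma}\label{lem:geom}
Let $\C\subset\R^v$ be compact, convex and symmetric, and let $N\ge0$ be an integer. Suppose that $\log\Nc(\C,a/\sqrt j)\le j$ for all integers $j$ with $N<j\le v$. Then there is an orthogonal projection $P$ of rank at most $2N$ such that
\[
\log\Nc((I-P)\C,r)\le c\log^4(2v)\,a^2/r^2\qquad\text{for all }r>0.
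\]
\end{lemma}

Put $\kappa=\log(6u)$. The first condition in \eqref{eq:cond} reads $\tau^{2-p/2}\rho^p\ge64d\kappa$. It follows that $1\le\tau\le r^2\le u$ and $J\le c\kappa$. Let $g\in[-1,1]^u$ be the vector of values of $f^*-\hat f$. Given the points $z_i$, the variables $\tilde y_i$ are independent, and
\begin{equation}\label{eq:noise}
\E\tilde y_i=g_i,\qquad\E\tilde y_i^2\le r^2/\tau,\qquad|\tilde y_i|\le r^2/\tau.
\end{equation}
Since $\tr P_k\le v_k/4$, we have $|S_{k+1}|\le v_{k+1}$. Also $r^2<v_k\le u$ for $k<J$, and $|S_J|\le r^2$. The proof has four steps.

\medskip\noindent\emph{1. The covers are small.}
Let $\C$ be the closure of $I_{S_k}(\F-\F)$, viewed in $\R^{S_k}$. We verify the hypothesis of Lemma~\ref{lem:geom} with $N=N_k$ and $a=r\sqrt\tau$.

Fix an integer $j$ with $N_k<j\le|S_k|$, and put $\eta=a/\sqrt{jv_k}\ge1/u$. If $\eta\ge1$, one ball of radius $a/\sqrt j$ covers $\C$. Otherwise, take an $\eta/2$-cover of $\F$ under the empirical distribution on $S_k$. Differences of its elements give
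\[
\log\Nc(\C,a/\sqrt j)\le8d\kappa\,\eta^{-p}.
\]
We must therefore show that $j\eta^p=j^{1-p/2}(r^2\tau/v_k)^{p/2}$ is at least $8d\kappa$. If $j\ge\tau^2$, then $j\eta^p\ge\tau^{2-p/2}\rho^p$, and the first condition in \eqref{eq:cond} applies. Otherwise $j\ge v_k/8$, and
\[
j\eta^p\ge\tfrac18v_k^{1-p}(r^2\tau)^{p/2}\ge\tfrac18u^{1-p/2}n^{p/2}\rho^{2\max\{1,p\}}\ge8d\kappa.
\]
The middle inequality uses $v_k\ge r^2$ when $p\le1$, and $v_k\le u$ when $p\ge1$.

The set $W_k(\F-\hat f)$ lies in a translate of $W_k\C$. Lemma~\ref{lem:geom} and the choice of $P_k$ now give $\log|\Hc_k|\le c\kappa^4\tau$.

\medskip\noindent\emph{2. The scan estimates $|W_kg|$.}
For a unit vector, the entries of magnitude above $1/r$ have $\ell_1$ norm at most $r$. Hence, for nonzero $h\in\Hc_k$,
\[
\big|\ip{\bar h,g}-\ip{h/|h|,W_kg}\big|=\big|\ip{\bar h-h/|h|,g}\big|\le r.
\]
By \eqref{eq:noise}, the sum $\ip{\bar h,\tilde y-g}$ has variance at most $r^2/\tau$ and terms bounded by $2r/\tau$. Apply Bernstein's inequality and a union bound over the covers from Step 1. With probability $0.99$, all these sums have magnitude at most $c\kappa^4r$. On this event,
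\begin{equation}\label{eq:Zup}
Z_k\le|W_kg|+c\kappa^4r\qquad\text{for all }k.
\end{equation}

Under the hypothesis of (ii), fix $f^\circ\in\F$ with $\|f^\circ-f^*\|_\pi\le2\rho$. By Markov's inequality, $|f^\circ-f^*|\le20r$ with probability $0.99$. For each $k$, some $h\in\Hc_k$ is then within $21r$ of $W_kg$. If $h=0$, then $|W_kg|\le21r$. Otherwise $\ip{h/|h|,W_kg}\ge|W_kg|-42r$. In both cases,
\begin{equation}\label{eq:Zlow}
Z_k\ge|W_kg|-c\kappa^4r.
\end{equation}

\medskip\noindent\emph{3. The quadratic part concentrates.}
Let $B=\sum_{k<J}(P_k-\operatorname{diag}P_k)$. Then $\|B\|_{\mathrm{op}}\le J$ and $\|B\|_F^2\le2J^2\tau^2$. With $\xi=\tilde y-g$,
\[
\tilde y^\top B\tilde y-g^\top Bg=2g^\top B\xi+\xi^\top B\xi.
\]
The matrix $B$ has zero diagonal, so given the points the two terms are centered and uncorrelated. By \eqref{eq:noise}, their sum has variance at most $4J^2r^2(|g|^2+r^2)$. Thus, with probability $0.99$,
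\begin{equation}\label{eq:quad}
|\tilde y^\top B\tilde y-g^\top Bg|\le20Jr(|g|+r).
\end{equation}

\medskip\noindent\emph{4. Combining the parts.}
Since $|P_kg|^2+|W_kg|^2=|I_{S_k}g|^2$, the quantity being estimated is
\[
V:=g^\top Bg+\sum_{k<J}|W_kg|^2=\sum_{k<J}\sum_{i\in S_k}\big(1-(P_k)_{ii}\big)g_i^2.
\]
Every $i\notin S_J$ lies in some $S_k\setminus S_{k+1}$, where its coefficient is at least $1/2$. Therefore
\[
\tfrac12(|g|^2-r^2)\le V\le J|g|^2.
\]
By \eqref{eq:Zup}, \eqref{eq:quad} and the AM-GM inequality, $u\Gaphat\le V+\frac14|g|^2+\kappa^cr^2$. Under the hypothesis of (ii), \eqref{eq:Zlow} and $Z_k\ge0$ likewise give $u\Gaphat\ge V-\frac14|g|^2-\kappa^cr^2$.

Finally, $|g|^2/u$ has mean $\Gap$ and variance at most $\Gap/u\le\Gap\rho^2$. With probability $0.99$, it is within $10\rho\sqrt\Gap\le\Gap/2+50\rho^2$ of $\Gap$. Both claims follow on the intersection of the four events. \qed

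\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

We may assume $N<v$. Let $\gamma$ be a standard Gaussian vector in $\R^v$, and write $\omega(S)=\E\sup_{h\in S}\ip{h,\gamma}$. We use two classical results.
\begin{itemize}
\item \emph{Pisier's $K$-convexity bound} \cite[Theorem 2.5]{Pis}, combined with John's theorem. If $\phi(\gamma)$ takes values in the unit ball of a normed space of dimension at most $v$, then $\E\|\sum_i\gamma_i\E[\gamma_i\phi(\gamma)]\|^2\le c\log^2(2v)$.
\item \emph{Sudakov's inequality} \cite[Chapter 5]{Pis}. For bounded $S\subset\R^v$, $\log\Nc(S,r)\le c\,\omega(S)^2/r^2$.
\end{itemize}
Let $\|\cdot\|_\C$ be the gauge of $\C$, which is infinite outside the span of $\C$. Consider the compact convex sets of $v\times v$ matrices
\[
\mathcal A=\{A:\E\|A\gamma\|_\C^2\le1\},\qquad\mathcal Q=\{Q:0\preceq Q\preceq I,\ \tr Q\le N\}.
\]

First we bound the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of any $A\in\mathcal A$. Fix $j>N$ with $\sigma_j>0$. By Markov's inequality, $A\gamma\in2\C$ with probability at least $3/4$. The set $2\C$ is covered by at most $e^j$ balls of radius $2a/\sqrt j$. Project onto the top $j$ left singular vectors of $A$. The projection of $A\gamma$ has density at most $(2\pi\sigma_j^2)^{-j/2}$, and the unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence
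\[
\frac34\le\Big(\frac{2e^{3/2}a}{j\sigma_j}\Big)^j,\qquad\text{which gives}\qquad\sigma_j\le\frac{12a}j.
\]
Taking $Q$ to be the projection onto the top $N$ left singular vectors, we obtain
\[
\min_{Q\in\mathcal Q}\tr((I-Q)A)\le\sum_{j>N}\sigma_j\le ca\log(2v).
\]
By the minimax theorem, a single $Q\in\mathcal Q$ satisfies $\tr((I-Q)A)\le ca\log(2v)$ for all $A\in\mathcal A$.

Let $\phi(\gamma)$ maximize $\ip{(I-Q)h,\gamma}$ over $h\in\C$, and put $A=\E[\phi(\gamma)\gamma^\top]$. Pisier's bound says that $A\in c\log(2v)\,\mathcal A$. Therefore
\[
\omega((I-Q)\C)=\tr((I-Q)A)\le ca\log^2(2v).
\]

Let $P$ project onto the eigenvectors of $Q$ with eigenvalue above $1/2$. Its rank is at most $2N$. Moreover, $I-P=E(I-Q)$ for a matrix $E$ with $\|E\|_{\mathrm{op}}\le2$. Thus $\Nc((I-P)\C,r)\le\Nc((I-Q)\C,r/2)$, and Sudakov's inequality finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

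We hide an $s$-sparse linear signal among $s^2$ features, as in sparse signal detection \cite{ITV}. A bandit learner can choose which contexts to label, and the main task is to show that this gains it at most a logarithmic factor.

For a large absolute constant $c_0$, put
\[
\epsilon=\min\{1,\et\},\quad s=\lfloor R\epsilon\rfloor,\quad q=\lceil\log(100T)\rceil,\quad B=c_0\log T,\quad\Delta=\frac{\epsilon}{2B},\quad n=\Big\lceil\frac{20R}\Delta\Big\rceil.
\]
Since $R\et=(d^2R^{2p})^{1/(4+p)}\ge1$, we have $1\le s\le T$. If $n>T/200$, then $T\Delta\le8000R$, and the claim is trivial for small $c$. We therefore assume $n\le T/200$.

\paragraph{The instance.}
By Carath\'eodory's theorem, some distribution on at most $(s^2+1)^{2q}$ points of $\{\pm1\}^{s^2}$ matches the moments of the uniform distribution up to degree $2q$. Let $\D$ be its symmetrization, and let $\X$ be the support of $\D$. Define
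\[
f_\theta(x,1)=\tfrac12+\tfrac\Delta2,\qquad f_\theta(x,2)=\tfrac12+\Delta\ip{\theta,x},
\]
and
\[
\F=\Big\{f_\theta:\ \|\theta\|_1\le\sqrt s,\ \max_{x\in\X}|\ip{\theta,x}|\le B\Big\}.
\]
This class is convex and $[0,1]$-valued. It contains the context-independent function $f_0$.

To bound its entropy, fix any $\mu$. One ball suffices if $\eta\ge\epsilon/2$, so let $\eta<\epsilon/2$. Each function $\Delta\ip{\theta,x}$ in the class is a convex combination of the $2s^2$ functions $\pm\Delta\sqrt s\,x_j$. By Maurey's sampling argument, averages of $\lceil\Delta^2s/\eta^2\rceil$ of them form an $\eta$-cover. Hence
\[
\log\Nc(\F,\eta,\mu)\le\lceil\Delta^2s/\eta^2\rceil\log(2s^2)\le s(\epsilon/\eta)^2.
\]
A volume argument gives the second bound $s^2\log(3/\eta)$. Their geometric mean, with weights $p/2$ and $1-p/2$, yields
\[
\log\Nc(\F,\eta,\mu)\le s^{2-p/2}\epsilon^p\,\eta^{-p}\log(3/\eta).
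\]
Since $s^{2-p/2}\epsilon^p\le R^{2-p/2}\epsilon^{2+p/2}\le d$, the class $\F$ is a $(d,p)$-class.

\paragraph{The prior.}
Split the coordinates into $s$ blocks of size $s$. Independently in each block, give one uniformly chosen coordinate the value $\pm1/\sqrt s$, with a uniform sign, and set the others to zero. Call this law $\Pi_0$. It is supported on unit vectors. For independent $\theta,\theta'\sim\Pi_0$,
\begin{equation}\label{eq:mgf}
\E e^{t\ip{\theta,\theta'}}=\Big(1+\frac{\cosh(t/s)-1}s\Big)^s\le\exp(\cosh(t/s)-1).
\end{equation}
By Hoeffding's inequality, $\Pi_0(f_\theta\notin\F)\le2|\X|e^{-B^2/2}\le0.01$ when $c_0$ is large. Let $\Pi$ be $\Pi_0$ conditioned on $f_\theta\in\F$. From now on, $\theta$ and $\theta'$ are independent draws from $\Pi$.

\paragraph{A supermartingale.}
We include the learner's random seed in the history. The likelihood ratio of $f_\theta$ to $f_0$ after $t$ rounds is
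\[
L_t(\theta)=\prod_{i\le t:\,a_i=2}\big(1+2\Delta\ip{\theta,x_i}(2y_i-1)\big).
\]
Let $k_t$ be $n$ minus the number of pulls of arm 2 in the first $t$ rounds, and let $\lambda=8eq\Delta^2$. Define
\begin{align*}
\Phi_t&=\E_{\theta,\theta'}\big[L_t(\theta)L_t(\theta')(1+\lambda\ip{\theta,\theta'})^{k_t}\big]&&\text{if }k_t\ge0,\\
\Gamma_t&=\E_{\theta,\theta'}\big[L_t(\theta)L_t(\theta')(1+\lambda\ip{\theta,\theta'})^{k_t-1}\,\theta\theta'^\top\big]&&\text{if }k_t\ge1.
\end{align*}
Every power of $\ip{\theta,\theta'}$ is a positive semidefinite kernel. The binomial expansion therefore shows that $\Gamma_t\succeq0$ and $\Phi_t\ge(\E_\theta L_t(\theta))^2$.

Call $x_{t+1}$ \emph{bad} if $x_{t+1}^\top\Gamma_tx_{t+1}>2eq\tr\Gamma_t$. For a unit vector $h$, moment matching and Khintchine's inequality give $\E_\D\ip{h,x}^{2q}\le(2q)^q$. Diagonalizing $\Gamma_t$ and applying Minkowski's inequality, we see that $x^\top\Gamma_tx$ has $L_q(\D)$ norm at most $2q\tr\Gamma_t$. By Markov's inequality, each context is bad with conditional probability at most $e^{-q}\le1/(100T)$.

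Stop the interaction at the earliest of three times: when a bad context appears (before the learner acts), after the $n$th pull of arm 2, and after round $T$. A pull of arm 1 leaves $\Phi$ unchanged. Under $f_0$, a pull of arm 2 at a context $x$ that is not bad gives
\[
\E[\Phi_{t+1}\mid\text{history},\,x_{t+1}=x,\,a_{t+1}=2]=\Phi_t-\lambda\tr\Gamma_t+4\Delta^2x^\top\Gamma_tx\le\Phi_t.
\]
The stopped process $\Phi$ is thus a supermartingale under $f_0$.

Let $\mathbb P_0$ and $\mathbb P_\Pi$ be the laws of the stopped history under $f_0$ and under $f_\theta$ with $\theta\sim\Pi$. For large $c_0$, we have $\lambda\le1$ and $n\lambda\le320eqs/B\le s/10$. Optional stopping and \eqref{eq:mgf} give
\[
1+\chi^2(\mathbb P_\Pi\,\|\,\mathbb P_0)\le\Phi_0\le0.99^{-2}\exp(\cosh(0.1)-1)<1.03.
\]
The total variation distance between the two laws is therefore less than $0.1$.

\paragraph{The regret.}
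Let $G$ be the event that all $T$ rounds are played with no bad context and with fewer than $n$ pulls of arm 2. This event is determined by the stopped history. Under $f_0$, each pull of arm 2 costs $\Delta/2$. Markov's inequality gives $\mathbb P_0(G)\ge1-0.1-0.01$, and so $\mathbb P_\Pi(G)\ge0.79$.

For a unit vector $\theta$, the variable $\ip{\theta,x}$ is symmetric, with variance $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, it is at least $3/4$ with probability at least $0.03$. On such contexts, arm 2 is better by at least $\Delta/4$. For large $T$, there are at least $0.015T$ such rounds with probability at least $0.9$. If $G$ also holds, the learner plays arm 1 in at least $0.01T$ of them. Hence
\[
\E_{\theta\sim\Pi}\Reg(f_\theta)\ge0.69\cdot0.01T\cdot\frac\Delta4\ge\frac{c\,T\epsilon}{\log T}.
\]
This proves the theorem. \qed

\section{Proofs of the corollaries}

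\begin{proof}[Proof of Corollary~\ref{cor:free}]
We have $R/T=T^{-1/(2+p)}\le\el$. If $p=0$, the three rates in \eqref{eq:rates} coincide. If $p>0$, substituting $R=T^{(1+p)/(2+p)}$ and $U=T$ gives
\[
\et\le\el\iff d\le T^{2-p},\qquad \ec\le\el\iff d\le T^{1-p/\min\{3p,\,4-p\}}.
\]
The last exponent equals $\min\{2/3,(4-2p)/(4-p)\}$, which is at most $2-p$. So $\varepsilon_m=(d_m/T)^{1/(2+p)}$ for every $m$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
Suppose that $\alpha$ satisfies the stated bound. Take $R=T^{1-\alpha}$ and $U=T^2$, so that $\ec$ can be dropped. Since $(1-\alpha)(4-p)\ge2$,
\[
\et\le(d/T)^{2/(4+p)}\le\el\le(d/T)^\alpha.
\]
Also $R\le d^\alpha T^{1-\alpha}$, so Theorem~\ref{thm:upper} shows that $\alpha$ is attainable.

For the converse we may take $K=2$, by giving any further arms reward zero. The known-class lower bound with $d=1$ forces $\alpha\le1/(2+p)$. Suppose that some such $\alpha>(2-p)/(4-p)$ were attainable. Put $d=T^{(1-\alpha)(4-p)/2}$, which equals $T^{1-\delta}$ for some $\delta>0$. Let $R=\Ot(T^{1-\alpha})$ be the regret promised on $(1,p)$-classes, and take the family $\{f_0\}\subset\F$ from Theorem~\ref{thm:lower}. Then $1/\et=\Ot(1)$, so the regret on $\F$ is at least $T$ divided by a power of $\log T$. For large $T$, this contradicts the promised bound $\Ot(T^{1-\alpha\delta})$.
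\end{proof}

\section{Technical lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:igw}}

(a) For a non-greedy arm, the ratio of the probabilities is $\frac{w'}w\cdot\frac{w+\Delta_f}{w'+\Delta_f}\le\frac{w'}w$. The probability of the greedy arm is nonincreasing in the width.

(b) The definition of $\pi_{f,w}$ gives $\reg_f(\pi_{f,w})\le w$. Faithfulness gives $\reg\le2\reg_f+4b$.

(c) The bound $1/\pi_{f,w}\le K(1+\Delta_f/w)$ holds for all arms, including the greedy one. Put $e(\pi)=|\E_\pi(\hat f-f^*)|$. By the Cauchy--Schwarz inequality and $\pi(a\mid x)\le1$,
\[
e(\pi)^2\le\E_\pi[1/\pi_{f,w}]\cdot\|\hat f-f^*\|^2_{\pi_{f,w}}\le L'w\big(w+\reg_f(\pi)\big)\le L'w\big(3b+\tfrac32\reg(\pi)\big).
\]
Using $\sqrt{xy}\le15x+y/60$, we get $e(\pi)\le b/10+\reg(\pi)/40$.

Let $\hat\pi$ and $\pi^*$ be greedy policies for $\hat f$ and $f^*$. Then $\reg(\hat\pi)\le e(\hat\pi)+e(\pi^*)$, which gives $\reg(\hat\pi)\le b$. It follows that
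\[
\big|\E\max_a\hat f-\E\max_af^*\big|\le\max\{e(\hat\pi),e(\pi^*)\}\le b/8.
\]
Hence $|\reg_{\hat f}(\pi)-\reg(\pi)|\le b/8+e(\pi)\le b+\frac12\reg(\pi)$ for every $\pi$. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

Put $\rho=\lambda\epsilon\ge1/T$, $n=\lceil T/\lambda\rceil$, $\pi=\pi_\rho$ and $\mathcal G=\bigcup_{m\in\M(\epsilon)}\F_m$. We may assume $\rho\le1$. For every $m\in\M(\epsilon)$,
\[
n\rho^2\ge T\epsilon^2\ge d_m\epsilon^{-p_m}\ge d_m\rho^{-p_m}\ge1.
\]
Thus $\log\Nc(\mathcal G,\rho,\mu)\le n\rho^2\ell$ for all finitely supported $\mu$. In particular, the net has at most $e^{n\rho^2\ell}$ points.

We use the following bound \cite[Theorem 11.2]{GKKW}. For a class $\Hc$ of functions bounded by $1$, and the empirical norm $\|\cdot\|_n$ of $n$ iid points from $\pi$,
\[
\Pr\big[\exists h\in\Hc:\|h\|_\pi>2\|h\|_n+t\big]\le3\sup_\mu\Nc(\Hc,\sqrt2t/24,\mu)\,e^{-nt^2/288},
\]
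where the supremum is over finitely supported $\mu$.

Fix $f^\circ\in\mathcal G$ with $\|f^\circ-f^*\|_\pi\le2\rho$. Apply the bound to $\mathcal G-f^\circ$ with $t=c\rho\sqrt\ell$. With probability at least $1-T^{-3}/2$, the net then contains a point $f_1$ with $\|f_1-f^*\|_\pi^2\le c\ell\rho^2$.

For a fixed $f$, the variable $(f(z)-y)^2-(f^*(z)-y)^2$ is bounded by $1$. It has mean $\|f-f^*\|_\pi^2$ and variance at most $4\|f-f^*\|_\pi^2$. Apply Bernstein's inequality on the second half of the data, with a union bound over the net. With probability at least $1-T^{-3}/2$, every empirical mean is within $\frac12\|f-f^*\|_\pi^2+c\ell\rho^2$ of its expectation. Comparing $\hat f$ with $f_1$ gives
\[
\|\hat f-f^*\|_\pi^2\le3\|f_1-f^*\|_\pi^2+c\ell\rho^2\le c\ell\rho^2.
\]
This proves the lemma. \qed

\end{document}
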